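\documentclass[preprint,showpacs]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Where Noise-Induced Complexity Ends: A Sharp Coupling Threshold for
Infinite Ensembles of Slow-Fast FitzHugh-Nagumo Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an infinite ensemble of globally coupled FitzHugh-Nagumo elements
in the excitable range $a>1$, with independent white noise of intensity $T$ in
the slow variables. Simulations and Gaussian closures suggest that strong
coupling suppresses the collective oscillations induced by noise. We prove this
without a closure and find the sharp constant. If the coupling strength obeys
$\gamma\ge4$ and the ratio $\epsilon$ of timescales is below a bound which
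depends only on $a$ and $\gamma$, then at every $T\ge0$ every distribution with
finite second moments converges to the stationary one. For each $1<\gamma<4$,
with $a$ close to $1$ and $\epsilon$ small, suitable noise intensities produce
periodic solutions. For all $\gamma>1$, in the limit $\epsilon\to0$, we confine
the nonstationary regimes to an explicit interval of $T$ and show that
oscillations occur wherever a single explicit integral changes sign. The proof
of convergence uses entropy and Fisher information in place of the cumulants.
\end{abstract}

\pacs{05.40.-a, 05.45.Xt}
\maketitle

{\bf Independent noise can make a population of resting elements fire together,
regularly or chaotically. To show that this cannot happen, one has to control
all noise intensities and all initial distributions, however far from Gaussian.
We do so for infinitely many excitable FitzHugh-Nagumo elements with
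sufficiently separated timescales. A collective spike requires a narrow
distribution, while noise and coupling together keep the distribution broad. The
second effect prevails once the coupling reaches four times the maximal slope of
the cubic nullcline. No smaller factor works for all excitable elements.}

\section{Introduction}
Noise can organize the response of an excitable system
\cite{pikovsky,lindner}, and in an infinite ensemble it can create deterministic
oscillations of the mean field \cite{scheutzow}. A basic question is which part
of the parameter space supports such regimes. For FitzHugh-Nagumo elements it
has mostly been approached through moment closures and truncated expansions of
the Fokker-Planck equation \cite{tanabe,acebron}.

Zaks, Sailer, Schimansky-Geier and Neiman \cite{zaks} studied an ensemble with
coupling in the fast variables and noise in the slow ones. They observed
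subthreshold oscillations, chaos and spiking, and concluded that spiking needs
both intermediate noise and moderate coupling. In their Gaussian closure, as
$\epsilon\to0$, the equilibrium is linearly stable at all noise intensities if
$\gamma>2(3a^2-1-2a\sqrt{3a^2-3})$. This expression tends to $4$ as $a\to1$.
The closure is uncontrolled, however, and those authors point out that it
predicts oscillations even for uncoupled elements. Moreover, in an excitable
system linear stability does not exclude persistent spiking.

Rigorous results mostly concern variants with a damped recovery variable and
noise in the voltage. The mean-field limit is established \cite{bossy}.
Stability and estimates uniform in time are known for weak interaction
\cite{mischler,colombani}, and concentration is known for coupling which tends
to infinity \cite{quininao}. Lu\c{c}on and Poquet \cite{lucon} constructed
noise-induced cycles when the individual dynamics is a small perturbation of
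coupling and noise. Faugeras and Veltz \cite{faugeras} recently justified
linearized stability and center manifold reduction for noise in both variables.
To our knowledge, no sharp coupling threshold for convergence from all initial
data and at all noise intensities has been proved.

Here we obtain such a threshold for the model of Ref.~\cite{zaks} with small
$\epsilon$. Section~\ref{sec:lang} states the results and compares an arbitrary
solution with the stationary one. In Section~\ref{sec:slow} we pass to the slow
surface, which is now infinite-dimensional, and exclude recurrent spikes and
canards for $\gamma\ge4$. Section~\ref{sec:hopf} constructs periodic solutions
for $1<\gamma<4$.

\section{Langevin approach: comparison with the stationary state}
\label{sec:lang}
\subsection{Equations and results}
A representative element of the infinite ensemble obeys
\begin{equation}\label{mv}
\epsilon\dot x=f(x)-y+\gamma(m-x),\qquad
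dy=(x+a)\,dt+\sqrt{2T}\,dW,\qquad m(t)=\E x(t),
\end{equation}
where $f(x)=x-x^3/3$ and $W$ is a Wiener process. Throughout, $a>1$ and
$\gamma>1$. Initial data are independent of $W$ and have finite second moments.
We call the ensemble {\em quiescent} if it has a unique stationary distribution
with finite second moments, and every solution converges to it in the quadratic
Wasserstein distance.

\begin{theorem}\label{th1}
Let $a>1$ and $\gamma\ge4$. There is $\epsilon_0(a,\gamma)>0$ such that the
ensemble is quiescent for all $0<\epsilon<\epsilon_0$ and all $T\ge0$.
\end{theorem}

To describe weaker coupling, put $\beta=\gamma-1$ and
\begin{gather*}
T_-=8(a-1)(\beta/3)^{3/2},\qquad T_+=\gamma^4/\beta^3,\\
U(x)=\int_{-a}^x(s+a)(s^2+\beta)\,ds,\qquad
\Lambda(T)=\int_{-\infty}^\infty(x^2-1)\,e^{-U(x)/T}dx .
\end{gather*}

\begin{theorem}\label{th2}
Let $a>1$ and $\gamma>1$.

(i) For each closed set $\mathcal S\subset\mathbb R$ contained in
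$[0,T_-)\cup(T_+,\infty)$ there is $\epsilon_0>0$ such that the ensemble is
quiescent for $0<\epsilon<\epsilon_0$ and $T\in\mathcal S$.

(ii) If $0<T_1<T_2$ and $\Lambda(T_1)\Lambda(T_2)<0$, then for every
sufficiently small $\epsilon$ there is $T\in(T_1,T_2)$ at which (\ref{mv}) has a
time-periodic distribution with nonconstant mean field.

(iii) If $1<\gamma<4$ and $a$ is sufficiently close to $1$, then $\Lambda$
changes sign at least twice. Hence the constant $4$ in Theorem~\ref{th1} cannot
be lowered.
\end{theorem}

We use the notation
\[
g(x)=x^3/3+\beta x,\quad h=g^{-1},\quad z=\gamma m-y,\quad
e=z-g(x)=\epsilon\dot x,\quad M=m+a .
\]
All derivatives of $h$ are bounded, and $0<h'\le1/\beta$. We write $\|\cdot\|$
for the mean square norm and $C$ for constants independent of $\epsilon$ and of
time. We always assume $\epsilon\le\min(1,\beta^2/4)$.

For a prescribed $m$ the drift in (\ref{mv}) is dissipative in the norm
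$(\epsilon x^2+y^2)^{1/2}$. A change $\delta m$ of the input therefore changes
$x$ by at most $\gamma\epsilon^{-1}\int|\delta m|\,dt$, and Picard iteration
gives a unique global solution of (\ref{mv}).

\subsection{Stationary distribution}
\begin{lemma}\label{stat}
Eq.~(\ref{mv}) has a stationary solution, marked by bars, with $m=-a$ and
$\E\bar x^6<\infty$. For bounded $T$ we have $\E(\bar x^4+|\bar y|^3)\le C$. For
all $T$, and all $\phi$ with bounded $\phi',\phi''$,
\begin{equation}\label{statid}
\beta\Var\bar x\le T,\qquad \|\bar e\|^2=\epsilon\Var\bar x,\qquad
T\,\E\phi''(\bar z)=\E[(\bar x+a)\phi'(\bar z)].
\end{equation}
\end{lemma}
\begin{proof}
Prescribe $m=-a$ and let $\mathcal L$ be the generator. Put $u=x+a$,
$Z=z-g(-a)$, $k=g(x)-g(-a)$, $Q=uk\ge\beta u^2+u^4/12$, $H=\epsilon u^2+Z^2$ and
$\psi=Z\sqrt{1+Z^2}$. Then $\mathcal LH=2T-2Q$,
$\mathcal LH^2\le12TH-4HQ$, and
\[
\mathcal L(-\epsilon u\psi)=-Z\psi+k\psi+\epsilon u^2\psi'-\epsilon Tu\psi''
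\le-|Z|^3+(1+2H)Q+C(1+H).
\]
Here we used $|\psi|\le1+H$, $\psi'\le2+Z^2$, $|\psi''|\le2$ and
$\max(|k|,u^2)\le Q+C$. The function $V=H^2+H-\epsilon u\psi$ is bounded below,
and $\mathcal LV\le C-\frac12[|Z|^3+(1+H)Q]$. The Krylov-Bogolyubov argument
gives a stationary solution with the stated moments. Stationarity of $\E y$
gives $\E\bar x=-a$, so this solution is self-consistent. Stationarity of the
means of $H$, of $x^4/12+\beta x^2/2-xz$ and of $\phi(z)$ gives (\ref{statid}).
\end{proof}

Let $\epsilon\to0$ while the noise intensity tends to a finite value $T$. By
(\ref{statid}), $\|\bar x-h(\bar z)\|\to0$, and the law of $\bar z$ tends to the
one with density proportional to $e^{-U(h(z))/T}$ (a point mass if $T=0$). Hence
\begin{equation}\label{Abar}
1-\gamma\,\E\frac1{g'(\bar x)}\ \longrightarrow\
\bar A(T)=\frac{\Lambda(T)}{\int g'e^{-U/T}dx},
\qquad \bar A(0)=\frac{a^2-1}{a^2+\beta}.
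\end{equation}

\subsection{Bounded deviations, trapping and strong noise}
Drive an arbitrary solution and the stationary one by the same noise. The
differences $\xi=x-\bar x$ and $\eta=y-\bar y$ satisfy
\begin{equation}\label{diff}
\epsilon\dot\xi=-q\xi-\eta+\gamma M,\qquad\dot\eta=\xi,\qquad M=\E\xi,
\end{equation}
where $q=\beta+(x^2+x\bar x+\bar x^2)/3\ge\beta+\max(\xi^2/12,\,\bar x^2/4)$.

\begin{lemma}\label{bounded}
The number $L=\gamma\limsup_{t\to\infty}|M|$ is at most
$L_0=(24\gamma^3)^{1/2}$. Almost surely $\limsup|\eta|\le L$ and
$\limsup|\xi|^3\le24L$. The variable $\sup_{t\ge1}(|\eta|+|\xi|^3)$ is square
integrable.
\end{lemma}
\begin{proof}
Suppose that $\gamma|M|\le\ell$ on some interval, and put
$P=\eta+2\epsilon\xi_+/\beta$. Where $\xi\le0$ we have $\dot P\le0$. Where
$\xi>0$,
\[
\dot P\le-\xi+2(\ell-\eta)/\beta\le2(\ell-P)/\beta .
\]
Thus $(P-\ell)_+$ does not increase. The same holds with the signs of $\xi,\eta$
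reversed. Taking $\ell=\gamma\max_{[0,t]}|M|$ and
$N_0=|\eta(0)|+2\epsilon|\xi(0)|/\beta$, we find on $[0,t]$
\[
|\eta|\le\ell+N_0,\qquad \epsilon\frac{d|\xi|}{dt}\le-\frac{|\xi|^3}{12}+2\ell+N_0 .
\]
Hence $\ell\le{\rm const}\,(1+\ell^{1/3})$. So $M$ is bounded, and the last
assertion of the lemma follows from the same two inequalities.

Now take $\ell>L$ and suppose that $P>\ell+\delta$ at all large times, with
$\delta>0$. Then the set of times with $\xi>0$ has finite measure. Since $\xi$
and $\eta$ are bounded, $\int|\xi|\,dt$ and $\int\xi^2dt$ are finite. The ergodic
theorem gives $\int_0^tq^2=O(t)$ almost surely, so $\int_0^tq\xi=O(\sqrt t)$.
Integration of (\ref{diff}) yields $\delta t\le O(\sqrt t)$, which is
impossible. This proves the bound for $\eta$, and the bound for $\xi$ follows.
Finally, $M=\E\xi$ gives $L\le\gamma(24L)^{1/3}$.
\end{proof}

By dominated convergence, $M\to0$ implies $\|\xi\|+\|\eta\|\to0$. Every
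stationary solution has $M=0$, so the stationary distribution is unique. It
remains to prove that $M\to0$ for every solution.

\begin{lemma}\label{trap}
(a) Let $1-\gamma\E[1/g'(\bar x)]\ge A_0>0$. There is $\delta>0$, depending only
on $A_0$ and $\gamma$, such that $\|\xi\|+\|\eta\|\le\delta$ at some $t\ge1$
implies $M\to0$.

(b) The ensemble is quiescent whenever $\epsilon$ and $1/T$ are both small
enough.
\end{lemma}
\begin{proof}
Put $D=\E[q\xi^2]-\gamma M^2$. By the Cauchy-Schwarz inequality,
$D\ge(1-\gamma\E[1/q])\,\E[q\xi^2]$. Moreover,
\begin{equation}\label{energy}
\frac12\frac d{dt}\left(\epsilon\|\xi\|^2+\|\eta\|^2\right)=-D,\qquad
\frac\epsilon2\frac d{dt}\|\xi\|^2=-D-\E[\xi\eta].
\end{equation}
If $D\ge c\|\xi\|^2$ from some time on, with $c>0$, then $\|\xi\|^2$ is
integrable and its derivative is bounded above. It therefore tends to zero.

(a) The function $1/q$ is Lipschitz in $x$, uniformly in $\bar x$. Hence
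$D\ge c\|\xi\|^2$ with $c=\beta A_0/2$ as long as $\|\xi\|\le\delta_1$, for some
$\delta_1(A_0,\gamma)$. By (\ref{energy}) the region $\|\xi\|\le\delta_1$,
$\epsilon\|\xi\|^2+\|\eta\|^2<c^2\delta_1^2$ is forward invariant.

(b) Let $\phi''$ in (\ref{statid}) approximate the indicator of $[-s,s]$. This
gives $\Prob(|\bar z|\le s)\le s/\sqrt{\beta T}$. With
$s=g(R)+\epsilon^{1/4}\sqrt T$ and Chebyshev's inequality for $\bar e$,
\[
\Prob(|\bar x|\le R)\le g(R)/\sqrt{\beta T}+\epsilon^{1/4}/\sqrt\beta
+\sqrt\epsilon/\beta .
\]
Thus $\gamma\E[1/q]\le\gamma\E[1/(\beta+\bar x^2/4)]\le1/2$ for small $\epsilon$
and $1/T$, whatever the solution.
\end{proof}

\section{Separation of timescales: dynamics without closure}
\label{sec:slow}
\subsection{Slow surface and jumps}
At $\epsilon=0$ we have $x=h(\gamma m-y)$, and $m(t)$ must be a zero of
\[
G(t,\mu)=\E h(\gamma\mu-y(t))-\mu .
\]
The function $h$ extends holomorphically, with bounded derivative, to a strip
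around the real axis. Hence $G(t,\cdot)$ is analytic. It is unbounded, so its
zeros are isolated.

A {\em singular solution} consists of a bounded function $m$ with one-sided
limits and a process $y$ with $\sup_{t\ge0}\|y\|<\infty$, such that
\[
dy=[h(\gamma m-y)+a]\,dt+\sqrt{2T}\,dW,\qquad G(t,m(t\pm))=0,
\]
and such that $G(t,\cdot)\ge0$ across every upward jump of $m$ and
$G(t,\cdot)\le0$ across every downward jump. This definition admits canards.

\begin{lemma}\label{limit}
Take solutions of (\ref{mv}) with $\epsilon_n\to0$, $T_n\to T<\infty$ and
$\E(\xi_n^6+\eta_n^2)\le C$ for $t\ge0$. Then $\int_0^t\|e_n\|^2\to0$ for every
$t$. A subsequence of $m_n$ converges almost everywhere to the mean field of a
singular solution.
\end{lemma}
\begin{proof}
The bounded quantity $\E[x^4/12+\beta x^2/2+xy]-\gamma m^2/2$ has derivative
$-\|e\|^2/\epsilon+\E[x(x+a)]$. This proves the first claim. The drifts of $y_n$
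are bounded in mean square. Along a subsequence, therefore, $y_n$ converges in
law, $G_n\to G$ locally uniformly, and $\|e_n(t)\|\to0$ on a set $\mathcal T$ of
full measure.

We need a crossing rule. Let $G(t_0,\mu)<0$. We claim that there is $\delta>0$
with the following property: if $s\in\mathcal T$, $|s-t_0|<\delta$ and $n$ is
large, then $m_n(s)\le\mu$ implies $m_n<\mu$ on $[s,t_0+\delta]$. Put
\[
d(t)=\E\big[x_n(t)-h(\gamma\mu-y_n(s))\big]_+ .
\]
Then $m_n\le\mu+G_n(s,\mu)+d$ and $d(s)\le\|e_n(s)\|/\beta$. While $m_n\le\mu$,
\[
\epsilon_n\dot d\le-\beta d+\E|y_n(t)-y_n(s)|\le-\beta d+C\sqrt\delta .
\]
For small $\delta$ and large $n$ this keeps $d$ below $|G_n(s,\mu)|$, which
proves the claim. In the same way $G(t_0,\mu)>0$ forbids downward crossings.

Pass to a subsequence for which $m_n$ converges on a countable dense subset of
$\mathcal T$. Near $t_0$, a level $\mu$ with $G(t_0,\mu)\ne0$ can be crossed in
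one direction only, and such levels are dense. Hence the limit has one-sided
limits everywhere, and extends to a function $m$ whose jumps have the required
signs. For the same reason $m_n(t)\to m(t)$ at every continuity point
$t\in\mathcal T$, since otherwise some level would be crossed in both directions
near $t$. The estimate $|x_n-h(\gamma m_n-y_n)|\le|e_n|/\beta$ now gives the
equation for $y$ and the condition $G=0$.
\end{proof}

For a square integrable random variable $z$ put $x=h(z)$, $w=x+1$ and
\[
r=\gamma h'(z)=\frac\gamma{\beta+x^2},\qquad A=1-\E r,\qquad
B=\E\big[Th''(z)-(x+a)h'(z)\big].
\]
Along a singular solution we evaluate these at $z=\gamma\mu-y(t)$, with
$\mu=m(t)$ unless stated otherwise. Then $\partial_\mu G=-A$, and
\begin{equation}\label{Gt}
\partial_tG(t,\mu)=\E\big[Th''(\gamma\mu-y)-(h(\gamma m-y)+a)\,h'(\gamma\mu-y)\big],
\end{equation}
which equals $B$ at $\mu=m$. The slow surface attracts where $A>0$ and repels
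where $A<0$. At the fold $A=0$ the sign of $B$ decides the direction of the
jump. The rest of this section proves the following statement.

\begin{proposition}
Let $\gamma\ge4$, or $T<T_-$, or $T>T_+$. Then $\bar A(T)>0$, and every singular
solution satisfies $t^{-1}\int_0^tM^2\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}(i), given the Proposition]
Otherwise there are solutions with $\epsilon_n\to0$ for which $M_n(t)$ does not
tend to zero. By Lemma~\ref{trap}(b) we may assume $T_n\to T<\infty$, and the
Proposition covers this $T$. By Lemma~\ref{bounded} we can shift time so that
$\E(\xi_n^6+\eta_n^2)\le C$ and $\E[\eta_n^2;|\eta_n|>L_0+1]\le1/n$ for all
$t\ge0$. From (\ref{energy}),
\[
\int_0^t\E[q_n\xi_n^2]\le C+\gamma\int_0^tM_n^2 .
\]
Choose first $t$ and then $n$ large. Lemma~\ref{limit} and the Proposition
provide an instant at which
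$\E[q_n\xi_n^2]+M_n^2+\|e_n\|^2+\|\bar e_n\|^2$ is as small as we please. Since
$\eta=\gamma M-q\xi-e+\bar e$ and $\E q\le C$, at this instant $\E|\eta_n|$ is
small, and hence so is $\|\eta_n\|$. By (\ref{Abar}), Lemma~\ref{trap}(a)
applies and gives $M_n(t)\to0$, a contradiction.
\end{proof}

\subsection{Width of the distribution and stability on average}
In this subsection and the next, $T>0$. We measure the narrowness of a density
$\rho$ by its Fisher information $I=\int\rho'^2/\rho$. This is the best constant
in the Cram\'er-Rao inequality $(\E\phi')^2\le I\Var\phi$. It is invariant under
shifts and reflections, and does not increase when an independent variable is
added \cite{stam}. Let $I(t)$ refer to $y(t)$ in a singular solution. The next
bound uses integration by parts along a shifted path, as in Wang \cite{wang}.

\begin{lemma}\label{fisher}
For $t\ge1$ we have $\gamma TI\le K$, where $K$ is a positive solution of
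\begin{equation}\label{ric}
\tfrac\gamma2\dot K=K(1-A-K)+\tfrac14\Var r .
\end{equation}
Moreover, $\limsup K\le\gamma/\beta$.
\end{lemma}
\begin{proof}
Let $\Phi(s,y)=\E[\phi(y(t))\,|\,y(s)=y]$. Along the process,
$\frac d{ds}\E\Phi_y=\E[h'\Phi_y]$ and
$2T\int_0^t\E\Phi_y^2\,ds\le\Var\phi(y(t))$. For a deterministic weight $b$ with
$b(0)=0$ it follows that
$b(t)\,\E\phi'(y(t))=\int_0^t\E[(\dot b+h'b)\Phi_y]\,ds$. By the Cauchy-Schwarz
inequality,
\[
\gamma TI(t)\le\frac\gamma{2b(t)^2}\int_0^t\E(\dot b+h'b)^2ds .
\]
Take $b(s)=s$ on $[0,1]$, and solve (\ref{ric}) starting from the resulting
value of the right side at $t=1$. Afterwards take
$\gamma\dot b/b=\lambda=2K-\E r$. Both $K$ and the right side then solve the
linear equation $\frac\gamma2\dot F=\frac14\E(\lambda+r)^2-\lambda F$, so they
coincide.

Since $0<r\le\gamma/\beta$, we have
\begin{equation}\label{varr}
\Var r\le\E r\,(\gamma/\beta-\E r)\le1/\beta+(1-1/\beta)A .
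\end{equation}
For $K>\gamma/\beta$ the right side of (\ref{ric}) is therefore at most
$-(K-\E r)(K-\E r/4)$. This gives the last claim.
\end{proof}

A canard compresses the distribution, because $A<0$ along it. The next lemma
shows that the remaining motion outweighs this compression.

\begin{lemma}\label{average}
If $\gamma\ge4$, every singular solution has $\int_1^tA\to+\infty$.
\end{lemma}
\begin{proof}
With $y_1=\gamma-2/3$ there is the identity
\begin{equation}\label{four}
w\,(y_1-f)-\frac{\gamma^2}2(r-1)
=\frac{\gamma-4}2\,w^2r+w^4\,\frac{x^2-3x+3+\beta}{3(\beta+x^2)}\ge0 .
\end{equation}
Put $y_*=\max(y_1,f(-a))$. We claim that for some $\kappa>0$ and all $x$,
\begin{equation}\label{gap}
(x+a)(y_*-f(x))\ge\tfrac12\gamma^2(r-1)+\kappa .
\end{equation}
The left side tends to infinity with $|x|$, so strict inequality with $\kappa=0$
suffices. For $x\ge-1$ we have $f<y_1$, and the left side exceeds $w(y_1-f)$.
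For $x<-1$ we have $r<1$, so only a negative left side matters. This requires
$x<-a$ and $f(x)<y_*=y_1$, and then again the left side exceeds $w(y_1-f)$. Thus
(\ref{four}) implies (\ref{gap}).

The drift of $y$ has bounded spatial derivatives. The entropy
$S=-\int\rho\ln\rho$ of $y(t)$ therefore obeys the classical balance
$\dot S=TI-\E h'$ \cite{stam,follmer}. It is finite at $t=1$ because $I(1)$ is
finite, and it is bounded above because $\|y\|$ is bounded. The Cram\'er-Rao
inequality gives $\Var x\ge2T\,\E h'-T^2I$, that is,
$T-\gamma\Var x\le TA+\gamma T\dot S$. Since $y=f(x)+\gamma(m-x)$ and $m=\E x$,
\begin{align*}
\frac12\frac d{dt}\|y-y_*\|^2&=T-\gamma\Var x-\E[(x+a)(y_*-f)]\\
&\le(T+\gamma^2/2)A+\gamma T\dot S-\kappa .
\end{align*}
Integration gives $(T+\gamma^2/2)\int_1^tA\ge\kappa t-C$.
\end{proof}

\subsection{Direction of motion at the fold}
We now show that only a narrow distribution can leave the fold upwards. Nothing
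is assumed about its shape.

\begin{lemma}\label{fold}
Let $\gamma\ge4$, and let the law of $z$ have $A=0$ and $B\ge0$. Then $4TI>1$.
If also $\gamma\le13/3$, then
\[
\gamma TI\ge1+\min\Big(\frac{3T}{8\gamma},\frac3{35}\Big).
\]
\end{lemma}
\begin{proof}
Assume $I<\infty$. Since $\E r=1$, the formula $\langle\phi\rangle=\E[r\phi(x)]$
defines a probability average. It satisfies $\langle1/r\rangle=1$, that is,
$\langle d\rangle=0$ for $d=x^2-1$. Put
\[
\sigma=\langle w^2\rangle=2\langle w\rangle>0,\quad
\Gamma=\langle-xr^2\rangle,\quad\tau=4T/\gamma^2,\quad
\Sigma=\gamma^2\sigma I-\Gamma .
\]
Because $h''=-2xr^3/\gamma^3$ and $a>1$, the condition $B\ge0$ implies
$\sigma\le\tau\Gamma$. With $k=1/2-2/\gamma\in[0,1/2)$ we have
\[
(1+kd)/r^2=1+d/2+d^2(1+2k\gamma+kd)/\gamma^2\ge1+d/2\ge-x ,
\]
so $\Gamma\le1$. Consequently
\begin{equation}\label{TI}
4TI\ge1+(\tau/\sigma)\Sigma,\qquad\tau/\sigma\ge1 .
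\end{equation}

The Cram\'er-Rao inequality gives
$\langle\phi'\rangle^2\le\gamma^2I\langle\phi^2/r\rangle$ for functions
$\phi(x)$, and hence
\begin{equation}\label{CR}
\Sigma\ge2\langle\phi'\rangle-\langle\phi^2/r\rangle/\sigma-\Gamma .
\end{equation}
Let $c=(\beta-x)/\sqrt{\gamma(\beta+x^2)}$. Then $-1/2\le c\le1$ and
$1-c^2=\beta w^2r/\gamma^2$. We use the test functions $\phi_1=w\sqrt r$ and
$\phi_2=c\phi_1$, whose derivatives are $rc$ and $r(2c^2-1)$. Multiplying out
gives
\begin{align*}
2rc^2-1+xr^2+d/2&=w^2R_1,&R_1&=\frac12-\frac{x(x^2+2\beta-1)}{(\beta+x^2)^2},\\
2r(2c^2-1)-1+xr^2+d/2&=w^2R_2,&R_2&=R_1-\frac{2\beta}{(\beta+x^2)^2}.
\end{align*}

{\em First test function.} We have $R_1\ge1/10$. This is clear for $x\le0$. For
$x>0$ the function $R_1$ increases with $\beta$, and at $\beta=3$ the claim
reads
\[
2x^2(x-5/4)^2+\tfrac{71}8x^2-25x+18\ge0 ,
\]
which holds because $25^2<71\cdot9$. For $x>\beta$ we also have
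$R_2\ge\frac12-\frac x{1+x^2}-\frac1{24}>\frac1{10}$. Now use $c\ge c^2$ for
$x\le\beta$, and $c\ge2c^2-1$ for $x>\beta$. Since
$\langle\phi_1^2/r\rangle=\sigma$, inequality (\ref{CR}) yields
\begin{equation}\label{first}
\Sigma\ge\sigma/10 .
\end{equation}
With (\ref{TI}) this proves $4TI>1$.

{\em Second test function.} Let $3\le\beta\le10/3$. Inserting $\phi_2$ into
(\ref{CR}) gives
\[
\Sigma\ge\langle w^2R_2\rangle+\beta\gamma^{-2}\langle w^4r\rangle/\sigma .
\]
For $\psi=1+wr-\sigma/2$ we have $\langle\psi^2/r\rangle\le1+\langle w^2r\rangle$.
Expanding $\langle r(w^2-\sigma\psi/r)^2\rangle\ge0$, we obtain
\[
\langle w^4r\rangle/\sigma\ge\langle w^2(1+2wr)\rangle-\sigma\langle w^2(1+r)\rangle .
\]
Here $\beta\gamma^{-2}(1+r)\le7/16$. The expression
$R_2+\beta\gamma^{-2}(1+2wr)-1/2$, multiplied by $\gamma^2(\beta+x^2)^2$, equals
\[
\beta x^4+(\beta^2-1)(x^3-x)+(4\beta^2+2\beta)x^2+\beta(\beta^2-2\beta-2).
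\]
This is at least $3x^4+22x^2+3-11(|x|^3+|x|)$, which is positive because
$2\sqrt{33}>11$. Therefore
\begin{equation}\label{second}
\Sigma\ge\sigma\,(1/2-7\sigma/16).
\end{equation}
For $\sigma\le2/7$ this gives $\Sigma/\sigma\ge3/8$. For $2/7\le\sigma\le6/7$ it
gives $\Sigma\ge3/28$. For $\sigma\ge6/7$, (\ref{first}) gives $\Sigma\ge3/35$.
Insert these bounds into (\ref{TI}) and multiply by $\gamma/4\ge1$.
\end{proof}

The margin in Lemma~\ref{fold} absorbs the last term of (\ref{ric}).

\begin{lemma}\label{safe}
Let $\gamma\ge4$ and $T\ge T_-$. There are $\delta_0>0$ and $c_0\in[0,1/4]$ such
that:

(a) every law with $A=0$ and $\gamma TI\le1+\delta_0$ has $B<0$;

(b) every singular solution has $\frac14\Var r\le\delta_0+c_0A$ at all large
times.
\end{lemma}
\begin{proof}
If $\gamma\ge13/3$ or $T\ge0.9$, take $\delta_0=1/(4\beta)$ and
$c_0=(1-1/\beta)/4$. Then (b) is (\ref{varr}). Part (a) follows from
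Lemma~\ref{fold}, since $\delta_0\le1/(3\gamma)\le1/12$.

In the remaining case take $\delta_0=0.36\,T/\gamma\le0.081$ and $c_0=0$. Again
Lemma~\ref{fold} gives (a). We have $\Var r\le\gamma^2\max|h''|^2\,\Var y$ and
\[
\gamma^3\max|h''|^2=\frac{4\cdot5^5}{6^6}\,\frac{\gamma^3}{\beta^5}<0.071 .
\]
For (b) it therefore suffices to prove $\limsup\Var y<20T$. Note that $a<2$,
because $0.9>T\ge T_-\ge8(a-1)$.

Introduce a noiseless reference element, $\dot y_0=x_0+a$ with
$x_0=h(\gamma m-y_0)$. It is bounded, since $m$ is. Take $X>\limsup|x_0|$ and put
$\Delta=y-y_0$. The function $h'$ is even and decreases in $|z|$. At large times
the drift of $\Delta$ thus points to zero and has size at least $H(|\Delta|)$,
where $H(s)=h(g(X)+s)-X$.

Let $\Delta_*$ be the stationary diffusion with drift $-H$, reflected at zero
and driven by the noise of $|\Delta|$. Then $(|\Delta|-\Delta_*)_+$ does not
increase, and the reflections drive it to zero. Hence
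$\limsup\|\Delta\|\le\|\Delta_*\|$. The density of $\Delta_*$ is proportional to
$\exp(-T^{-1}\int_0^sH)$, so $\E H^2=T\,\E H'\le T/(\beta+X^2)$. By the
Brascamp-Lieb inequality \cite{brascamp}, a density $e^{-V}$ with $V''>0$ has
variance at most $\E[1/V'']$. Applied to the even extension, this gives
\[
\|\Delta_*\|^2\le T\,\E[\beta+(X+H)^2]\le T(\beta+X^2+2\sqrt T+T/3)
\le T(X^2+17/3).
\]

Now let $X$ decrease to $\limsup|x_0|$. Since $|m-x_0|\le\|\Delta\|/\beta$,
\[
\limsup\gamma|m-x_0|\le p=\tfrac43\sqrt{X^2+17/3}.
\]
We have $y_0=f(x_0)+\gamma(m-x_0)$. At large times, if $|y_0|$ exceeds $2/3+p$
by a fixed amount, then $|x_0|>2>a$ and $x_0$ has the sign opposite to $y_0$, so
$|y_0|$ decreases at a rate of at least $2-a$. Hence $\limsup|y_0|\le2/3+p$ and
$X^3/3-X\le2/3+2p$. At $X=3.7$ the left side exceeds $13$ and the right side is
below $12.5$, and beyond this value the left side grows faster. Thus $X<3.7$ and
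$\limsup\Var y<19.4\,T$.
\end{proof}

\subsection{From one stable instant to the end of spiking}
We turn to the proof of the Proposition. Weak and strong noise require only
simple substitutes for the preceding lemmas. Since
$\max(h''/h')=(3/\beta)^{3/2}/8$, every law satisfies
\begin{equation}\label{weak}
B-A/2=\E\big[Th''-(a-1+w^2/2)\,h'\big]<0\qquad\text{if }0\le T<T_- .
\end{equation}
The test function $x/\sqrt{\beta+x^2}$ has second moment $1-\beta\E h'$, and its
derivative in $z$ is $\beta h'^{5/2}$. By the Cram\'er-Rao and Jensen
inequalities, $A\le0$ implies $I\ge\beta^2/\gamma^4$. For $T>T_+$,
Lemma~\ref{fisher} shows that $I(t)$ is eventually below this value, so that
$A>0$.

The limiting stationary state in (\ref{Abar}) is a singular solution with
$A=\bar A(T)$ and $B=0$. These two remarks and Lemma~\ref{average} prove
$\bar A(T)>0$ in all three cases.

Now take any singular solution. Call a value $m(t\pm)$ {\em blocked} if
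$G(t,\cdot)<0$ immediately to its right. A value with $A>0$ is blocked, and a
blocked value has $A\ge0$. Since the zeros of $G(t,\cdot)$ are isolated, the jump
rule gives:

(J) No upward jump starts from a blocked value, and every downward jump ends at
a blocked value. In particular, if $m(t-)$ is blocked, so is $m(t+)$.

Suppose that $B<0$ at a one-sided value. By (\ref{Gt}) there is a short closed
time interval on that side on which $G(\cdot,\mu)$ strictly decreases, for all
$\mu$ in an open interval containing the values of $m$. For $s<t$ in this time
interval:

(D1) If $m(s+)$ is blocked, then $m(t-)<m(s+)$.

(D2) If $m(t-)<m(s+)$, then $m(t-)$ is blocked.

\noindent
For (D1), observe that after time $s$ the function $G$ is negative at the level
$m(s+)$ and slightly above it. The mean field can neither take these values nor
jump upwards over them. For (D2), each $\mu$ between the two values was passed
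downwards at some time $t'<t$. Then $G(t',\mu)\le0$, and hence $G(t,\mu)<0$.

Say that time $t$ is {\em safe} if $A=0$ implies $B<0$ for all variables
$z=\gamma\mu-y(t)$, where $\mu$ may be any bounded random variable independent
of $y(t)$. Such variables have Fisher information at most $I(t)$. We seek a time
$t_0\ge1$ with the following property:

(P) The value $m(t_0+)$ is blocked, and $t\ge t_0$ is safe whenever $A\ge0$
almost everywhere on $[t_0,t]$.

If $T>T_+$, every large $t_0$ will do. If $T<T_-$, all times are safe by
(\ref{weak}), and one blocked value suffices. Suppose there is none after $t=1$.
Then $A\le0$ and $B<0$ throughout, and (J) and (D2) show that $m$ is
nondecreasing. As $M=\frac d{dt}\E y$ and $\E y$ is bounded, this gives $M\to0$,
and the Proposition holds.

In the remaining case $\gamma\ge4$ and $T\ge T_-$. Put $K_0=1+\delta_0$. By
(\ref{ric}) and Lemma~\ref{safe}(b), at large times $K\ge K_0$ implies
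$\frac\gamma2\dot K\le-(K-c_0)A$. Thus the function
\[
\Theta=\Big(\ln\frac{K-c_0}{K_0-c_0}\Big)_+
\]
obeys $\dot\Theta\le-2A/\gamma$ where it is positive. If $A\le0$ held at almost
all large times with $\Theta=0$, this inequality would hold at almost all large
times. Lemma~\ref{average} would then force $\Theta\to-\infty$, which is absurd.
So there is a late continuity point $t_0$ of $m$ with $\Theta=0$ and $A>0$. As
long as $A\ge0$ we keep $\Theta=0$, and Lemma~\ref{safe}(a) gives (P).

{\em All values after $t_0$ are blocked.} Let $t_1\ge t_0$ be the supremum of
the times up to which this is true, and suppose it is finite. By (P), $t_1$ is
safe. If $t_1>t_0$, then $A\ge0$ at $m(t_1-)$ by continuity, so $A>0$ or $B<0$
there. In either case this value is blocked, in the second by (D1) and (D2). By
(J), or by (P) if $t_1=t_0$, the value $m(t_1+)$ is blocked as well. The same
alternative at $m(t_1+)$ extends the property beyond $t_1$, a contradiction.

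Thus after $t_0$ there are neither upward jumps nor canards, and all times are
safe.

\subsection{From the end of spiking to the stationary state}
Smooth oscillations and repeated downward jumps remain to be excluded. On each
side of each $t>t_0$, either $A>0$ and $m$ is Lipschitz with $\dot m=B/A$, or
$B<0$ and $m$ decreases. Hence $m$ has locally bounded variation, and its
continuous part satisfies $B\,dm^c\ge0$.

At a downward jump take $\mu$ uniformly distributed between $m(t+)$ and $m(t-)$.
Since $G$ vanishes at both ends and $A=-\partial_\mu G$, the variable
$\gamma\mu-y(t)$ has $A=0$. The time is safe, so the average of $B$ across the
jump is negative. Consequently
\begin{equation}\label{Bdm}
\int_{t_0}^tB\,dm\ge0,
\end{equation}
where each jump contributes $\int_{m(s-)}^{m(s+)}B\,d\mu$.

We combine (\ref{Bdm}) with a pathwise form of the Bakry-\'Emery calculation
\cite{bakry}. Let $\zeta$ solve
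\[
d\zeta=(Th''-h'\zeta)\,dt-\sqrt{2T}\,h'\,dW,\qquad
\zeta(t_0)=T(\rho'/\rho)(y(t_0)),
\]
where $\rho$ is the density of $y(t_0)$. For $T=0$ put $\zeta=0$. For smooth
$\phi$, bounded together with its derivatives,
\begin{equation}\label{score}
\E[\zeta(t)\phi(y(t))]=-T\,\E\phi'(y(t)).
\end{equation}
At $t=t_0$ this is integration by parts. For $t>t_0$ put
$\Phi(s,y)=\E[\phi(y(t))\exp(-\int_s^th')\,|\,y(s)=y]$. This function solves
$\Phi_s+(x+a)\Phi_y+T\Phi_{yy}=h'\Phi$. It\^o's formula shows that
$\zeta\Phi+T\Phi_y$ is a martingale, which proves (\ref{score}).

The noise cancels in $v=x+a-\zeta$. This variable jumps together with $x$, and
otherwise $dv=h'(\gamma\,dm^c-v\,dt)$. By (\ref{score}), $\E v=M$ and
$\E[h'v]=-B$. The second identity also holds at each intermediate value $\mu$ of
a jump. Therefore
\[
\frac12\|v(t)\|^2+\int_{t_0}^t\E[h'v^2]\,ds
=\frac12\|v(t_0)\|^2-\gamma\int_{t_0}^tB\,dm\le\frac12\|v(t_0)\|^2 .
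\]
Finally, $M^2\le\E[\beta+x^2]\,\E[h'v^2]$, so $\int_{t_0}^\infty M^2dt<\infty$.
This proves the Proposition, and with it Theorems~\ref{th1} and \ref{th2}(i).
\qed

\section{Moderate coupling: birth of subthreshold oscillations}
\label{sec:hopf}
We look for a periodic input which the ensemble reproduces as its mean field.
Cormier, Tanr\'e and Veltz \cite{cormier} used this strategy for
integrate-and-fire neurons. In this section $T\in[T_1,T_2]$, and the stationary
process is defined for all real times.

\subsection{Response to a periodic input}
Let $\mu$ be continuous and $2\pi$-periodic with zero mean. For $0\le s\le1$
consider
\begin{equation}\label{resp}
\epsilon\dot\xi=-\frac{g(\bar x+s\xi)-g(\bar x)}s-\eta+\gamma\mu(\omega t),
\qquad\dot\eta=\xi,
\end{equation}
where the fraction means $g'(\bar x)\xi$ at $s=0$. By the argument of
Lemma~\ref{bounded}, solutions which start from zero obey
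$|\eta|\le\gamma\max|\mu|$ and $|\xi|\le2\gamma\max|\mu|/\beta$. Sending the
starting time to $-\infty$ gives a solution bounded on the whole axis.

This solution is almost surely unique. The difference of two such solutions
satisfies (\ref{diff}) without input, with $\beta\le q\le{\rm const}\,(1+\bar x^2)$.
Its energy $\epsilon\xi^2+\eta^2$ is bounded and nonincreasing, so
$\int q\xi^2dt<\infty$. By the ergodic theorem, $\int q$ stays bounded on some
sequence of unit intervals tending to $-\infty$. On these intervals $\xi$ and
$q\xi$ tend to zero in $L^1$, and the equations then give $\eta\to0$. Hence the
energy vanishes identically.

By uniqueness the bounded solution is adapted to the noise, and the law of
$(\bar x,\bar y,\xi,\eta)$ is periodic. Write
$\E\xi(t)=\mathcal F_s(\mu,\omega,T)(\omega t)$. This function has zero mean,
since $\dot\eta=\xi$, and it is Lipschitz uniformly for bounded $\mu$. Thus
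$\mathcal F_s$ is compact. It is also jointly continuous in $(s,\mu,\omega,T)$.
Indeed, the stationary process depends continuously on $T$ in law, by tightness
and uniqueness, and limits of uniformly bounded solutions of (\ref{resp}) are
bounded solutions. A fixed point with $s>0$ gives the periodic solution
$(\bar x+s\xi,\bar y+s\eta)$ of (\ref{mv}), with $m=-a+s\mu(\omega t)$.

At $s=0$ the response to the input $e^{i\omega t}$ is
$(\xi,\eta)=(X,Y)e^{i\omega t}$, where $X,Y$ are stationary processes bounded by
$C$. Thus $\mathcal F_0$ multiplies the $k$th harmonic by $\gamma\chi(k\omega)$,
where $\chi=\E X$.

\begin{lemma}\label{chi}
Put $\theta=\epsilon\omega$ and $p=1/(g'(\bar x)+i\theta)$. Then
$|\chi|\le C/\theta$. As $\epsilon\to0$, uniformly in $T\in[T_1,T_2]$ and
$\omega\ge\frac34\epsilon^{-1/2}$,
\[
\chi=\E p+\frac i\omega\,\E p^2+o(\sqrt\epsilon).
\]
\end{lemma}
\begin{proof}
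We have $\epsilon\dot X=1-X/p-Y$ and $\dot Y=X-i\omega Y$. Averaging the first
equation gives $i\theta\chi=1-\E[g'X+Y]$ and the first claim. Multiplying it by
$p$ before averaging, and using stationarity of $pX$ and $p^2$, gives
\begin{equation}\label{chi1}
\chi=\E p-\E[pY]+\E[\epsilon\dot p\,(X-p)].
\end{equation}
By (\ref{statid}), $\|\epsilon\dot p\|=O(\sqrt\epsilon)$. The variable
$\nu=\xi-pe^{i\omega t}+\eta/g'$ obeys
\[
\epsilon\dot\nu=-g'\nu-\epsilon\dot p\,e^{i\omega t}+\epsilon\frac d{dt}(\eta/g'),
\]
so $\|X-p+Y/g'\|=O(\sqrt\epsilon)$.

Let $P=1/(g'(h(\bar z))+i\theta)$. Then $\|P-p\|=O(\sqrt\epsilon)$, and $P$ has
bounded derivatives in $\bar z$. It\^o's formula and stationarity of $PY$ give
\begin{equation}\label{chi2}
i\omega\,\E[PY]=\E[PX]+O(\|Y\|).
\end{equation}
The same holds with $P$ conjugated, so $\E[p^*Y]=O(\sqrt\epsilon)$. Stationarity
of $|Y|^2$ means ${\rm Re}\,\E[X^*Y]=0$, whence $\E[|Y|^2/g']=O(\sqrt\epsilon)$.
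As $Y$ is bounded and $\E g'\le C$, both $\|Y\|$ and $\|X-p\|$ tend to zero. Now
(\ref{chi2}) gives $\E[pY]=\E p^2/(i\omega)+o(\sqrt\epsilon)$, and the last term
of (\ref{chi1}) is $o(\sqrt\epsilon)$.
\end{proof}

\subsection{Periodic solutions and sharpness of the threshold}
\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Put $\Omega=\omega\sqrt\epsilon$ and $\mathcal R=[3/4,5/4]\times[T_1,T_2]$. By
Lemma~\ref{chi} and (\ref{Abar}), $1-\gamma\,{\rm Re}\,\chi\to\bar A(T)$ on
$\mathcal R$. For small $\epsilon$ this quantity has opposite signs on the sides
$T=T_1$ and $T=T_2$. Moreover,
\[
\epsilon^{-1/2}\,{\rm Im}\,\chi=-\Omega\,\E|p|^2+\Omega^{-1}{\rm Re}\,\E p^2+o(1).
\]
This is positive at $\Omega=3/4$, and negative for $\Omega\ge5/4$ as long as
$\theta$ is bounded. For large $\theta$ we have $|\gamma\chi|<1$. Hence
$1-\gamma\chi$ has Brouwer degree $\pm1$ on $\mathcal R$, and
$\gamma\chi(k\omega)\ne1$ on $\mathcal R$ for every $k\ge2$.

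Fix such an $\epsilon$ and write $\mu=\cos+\varphi$, where $\varphi$ has no
harmonics of order $0$ or $\pm1$. Split the equation $\mu=\mathcal F_s\mu$ into
its first harmonic and the remainder. This defines a compact perturbation of the
identity in the unknowns $(\varphi,\Omega,T)$, on the set
$\{\max|\varphi|\le1\}\times\mathcal R$. At $s=0$ the first harmonic gives
$1-\gamma\chi=0$. The remainder is linear in $\varphi$, and invertible throughout
$\mathcal R$ by the Fredholm alternative. So there are no zeros on the boundary,
and the Leray-Schauder degree \cite{deimling} is $\pm1$. By homotopy invariance
an interior zero exists for all small $s>0$. Its mean field has a nonzero first
harmonic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(iii)]
First set $a=1$ in the definition of $U$, and let $[\,\cdot\,]$ denote the
average with weight $e^{-U/T}dx$. Since $U'=w(\gamma-2w+w^2)$ and $[U']=0$,
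\[
[x^2-1]=[w^2-2w]=\Big(1-\frac4\gamma\Big)[w^2]+\frac2\gamma\,[w^3].
\]
As $T\to0$, Laplace's method gives $[w^2]\sim T/\gamma$ and $[w^3]=o(T)$. For
$\gamma<4$ we can therefore fix $T$ with $\Lambda(T)<0$. The inequality persists
for $a$ slightly above $1$. For such $a$ the Proposition gives $\Lambda>0$ both
for $0<T<T_-$ and for $T>T_+$.
\end{proof}

\section{Discussion and Conclusions}
For $\gamma\ge4$ and sufficiently separated timescales, the infinite excitable
ensemble has no persistent nonstationary regime at any noise intensity. This
excludes subthreshold oscillations, spiking and chaos, whether stable or
unstable. Below $4$ noise can produce oscillations, and for $\gamma>1$ they are
confined, as $\epsilon\to0$, to the interval $[T_-,T_+]$.

A weak-noise picture explains the constant. Near the fold the variance of $y$
relaxes to $\gamma T$, whereas leaving the fold upwards requires a variance below
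$4T$. Lemmas~\ref{fisher} and \ref{fold} are exact versions of these two
statements, with $1/I$ in place of the variance. The same constant appears in
the identity (\ref{four}), which prevents canards from keeping the distribution
narrow.

The value $4$ is the optimal bound common to all $a>1$; we have not determined
the threshold for a given $a$. Our $\epsilon_0$ comes from a compactness argument
and is not explicit, so the theorems do not certify a particular value such as
$\epsilon=0.01$. We have not studied the stability of the periodic solutions,
nor the rare collective spikes of finite ensembles. The range $\gamma\le1$,
which includes the simulations of Ref.~\cite{zaks} at $\gamma=0.1$, needs
another approach, because $h$ is then singular or multivalued. For $1<\gamma<4$
it remains open whether $\Lambda(T)>0$ alone implies quiescence at small
$\epsilon$.

\begin{thebibliography}{99}
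\bibitem{pikovsky} A. S. Pikovsky and J. Kurths, Phys. Rev. Lett. {\bf 78}, 775
(1997).
\bibitem{lindner} B. Lindner, J. Garc\'{\i}a-Ojalvo, A. Neiman, and
L. Schimansky-Geier, Phys. Rep. {\bf 392}, 321 (2004).
\bibitem{scheutzow} M. Scheutzow, Stochastic Process. Appl. {\bf 20}, 323 (1985).
\bibitem{tanabe} S. Tanabe and K. Pakdaman, Phys. Rev. E {\bf 63}, 031911 (2001).
\bibitem{acebron} J. A. Acebr\'on, A. R. Bulsara, and W.-J. Rappel, Phys. Rev. E
{\bf 69}, 026202 (2004).
\bibitem{zaks} M. Zaks, X. Sailer, L. Schimansky-Geier, and A. Neiman, Chaos
{\bf 15}, 026117 (2005); arXiv:cond-mat/0501144.
\bibitem{bossy} M. Bossy, O. Faugeras, and D. Talay, J. Math. Neurosci. {\bf 5},
19 (2015).
\bibitem{mischler} S. Mischler, C. Qui\~ninao, and J. Touboul, Commun. Math.
Phys. {\bf 342}, 1001 (2016).
\bibitem{colombani} L. Colombani and P. Le Bris, Math. Neurosci. Appl. {\bf 3}
(2023).
\bibitem{quininao} C. Qui\~ninao and J. Touboul, SIAM J. Appl. Dyn. Syst.
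{\bf 19}, 788 (2020).
\bibitem{lucon} E. Lu\c{c}on and C. Poquet, Commun. Math. Phys. {\bf 373}, 907
(2020); Ann. Appl. Probab. {\bf 31}, 561 (2021).
\bibitem{faugeras} O. Faugeras and R. Veltz, {\em Bifurcation theory can predict
behaviours of large assemblies of neurons}, arXiv:2612.39891.
\bibitem{stam} A. J. Stam, Inform. Control {\bf 2}, 101 (1959).
\bibitem{wang} F.-Y. Wang, Ann. Probab. {\bf 42}, 994 (2014).
\bibitem{follmer} H. F\"ollmer, {\em Time reversal on Wiener space}, Lecture
Notes in Math. {\bf 1158}, 119 (1986).
\bibitem{brascamp} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22}, 366
(1976).
\bibitem{bakry} D. Bakry and M. \'Emery, {\em Diffusions hypercontractives},
Lecture Notes in Math. {\bf 1123}, 177 (1985).
\bibitem{cormier} Q. Cormier, E. Tanr\'e, and R. Veltz, {\em Hopf bifurcation in
a mean-field model of spiking neurons}, Electron. J. Probab. {\bf 26} (2021).
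\bibitem{deimling} K. Deimling, {\em Nonlinear Functional Analysis} (Springer,
Berlin, 1985).
\end{thebibliography}
\end{document}
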